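\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ex}{E}

\title{Streaming Submodular Maximization with\\ Differential Privacy and Unbounded Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the private maximization of a decomposable monotone submodular function over a stream of $n$ elements when nothing is known about the size of the agents' utilities. Existing algorithms calibrate their noise to a known bound on these utilities. We show that no bound is needed. We give a one-pass, pure $\eps$-differentially private algorithm that picks at most $k$ elements and, for constant $\theta$, retains $O(k\log k)$. It earns a $1/2-\theta$ fraction of the utility of every feasible set $T$, once the $O(|T|\log n/\eps)$ agents who value $T$ most are left out. This number does not depend on the number of agents or the range of their utilities, and it is essentially optimal even for utilities in $[0,1]$. The optimal value itself cannot be privately estimated to this accuracy, so the algorithm works at a scale that it never reveals. We also prove that, unlike in the bounded case, it must hide which elements it retains. If these are visible, the loss grows polynomially with the length of the stream.
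\end{abstract}

\section{Introduction}

Suppose that a platform reviews a long sequence of proposed projects and can fund $k$ of them. Each customer privately assigns a monetary value to every set of projects, and the platform wants the total value to be large. One customer may be worth a million times another, and the platform may have no idea in advance what a typical value is. If it caps the values too low, it optimizes the wrong objective. If it caps them too high, the noise needed for privacy drowns the data. We ask whether it has to choose a cap at all.

\begin{definition}[Decomposable submodular functions]
For $f:2^V\to\mathbb R$ write $f(e|S)=f(S\cup\{e\})-f(S)$. We call $f$ monotone submodular if $f(\emptyset)=0$ and $f(e|S)\ge f(e|T)\ge0$ whenever $S\subseteq T$. A data set $A$ is a finite multiset of agents $p$, each with a monotone submodular function $f_p$. Its objective is $f_A=\sum_{p\in A}f_p$.
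\end{definition}

\begin{definition}[Differential privacy, \cite{DMNS}]
Two data sets are neighbours if one is the other with an agent added. An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(A)\in Y]\le e^\eps\Pr[\mathcal A(A')\in Y]+\delta$ for all neighbours $A,A'$ and all events $Y$. It is (pure) $\eps$-DP if $\delta=0$.
\end{definition}

Chaturvedi, Nguyen and Nguyen \cite{CNN} introduced the version of this problem in which the public elements $V$ arrive as a stream. When every $f_p$ takes values in $[0,\lambda]$ for a known $\lambda$, they obtain an $(\eps,\delta)$-DP algorithm with ratio $1/2-\theta$ and additive error $\tilde O(\lambda k/\eps)$. They also observe that without a sensitivity bound no non-trivial guarantee is possible.

That observation concerns a comparison with the full optimum, which a single agent can control. It leaves open whether one can compete with the part of the optimum that is not due to a handful of agents.

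\begin{definition}[Trimmed utility]
For an integer $j\ge0$, let $f_A^{(j)}(S)$ be the sum of the numbers $f_p(S)$, $p\in A$, after the $j$ largest are removed. It is $0$ if $j\ge|A|$. For $j<0$ we set $f_A^{(j)}(S)=+\infty$.
\end{definition}

\textbf{Problem statement:} We are given a public stream $V$ of known length $n$, a cardinality constraint $k\le n$, and a private data set $A$ with arbitrary non-negative real utilities. The algorithm may query $f_p(S)$ for any agent $p$ and any set $S$ made up of retained elements and the current element. It outputs at most $k$ retained elements. We want their utility to be comparable to the best trimmed utility, with as few agents trimmed as possible.

The obvious approach is to estimate the right scale privately and then clip the utilities. This cannot work. Take one element and $j+1$ agents whose utilities are powers of a large base. Any number between $f_A^{(j)}/3$ and $f_A$ then reveals an exponent lying between the smallest and largest exponents in the data. This is the interior point problem, which has no private solution over an infinite domain \cite{BNSV}.

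Our first result shows that a good \emph{solution} can be found even though its \emph{value} cannot. Applied to the singletons, it settles the case $k=1$ with ratio $1$ and one retained element.

\begin{restatable}{theorem}{ThmOne}\label{thm:one}
Given public sets $C_1,\dots,C_d\subseteq V$, Algorithm~\ref{alg:trim} is $\eps$-DP, reads the sets once, and keeps one at a time. With probability at least $1-\eta$ its output $C$ satisfies
\[
f_A(C)\ge\max_i f_A^{(h)}(C_i),\qquad h=4\left\lceil\frac2\eps\ln\frac{d+1}\eta\right\rceil .
\]
\end{restatable}

For general $k$ there are too many feasible sets to list, and most of them are never in memory. Our main result overcomes both difficulties.

\begin{restatable}{theorem}{ThmMain}\label{thm:main}
Let $\eps\in(0,1]$ and $\theta,\eta\in(0,1/2)$. Algorithm~\ref{alg:main} is $\eps$-DP, makes one pass, runs in polynomial time, and always retains $O\big(\frac k\theta\log\frac k\theta\log\frac1\eta\big)$ elements. For every data set $A$, with probability at least $1-\eta$ its output $S$ satisfies
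\[
f_A(S)\ge\Big(\frac12-\theta\Big)\max_{|T|\le k}f_A^{(r|T|)}(T),
\qquad r=O\left(\frac{\log\frac n{\theta\eta}\,\log\frac1\eta}{\eps\theta^2}\right).
\]
\end{restatable}

In particular, for all feasible $T$ at once,
\begin{equation}\label{eq:additive}
f_A(S)\ge\Big(\frac12-\theta\Big)\Big(f_A(T)-r|T|\max_{p\in A}f_p(T)\Big).
\end{equation}
Fix $\theta$ and $\eta$. If the utilities happen to lie in $[0,\lambda]$, the additive error is $O(\lambda k\log n/\eps)$. This removes the $\log^{1.5}(1/\delta)$ factor from the bound of \cite{CNN} and achieves pure privacy, without knowledge of $\lambda$ or a bound on $|A|$. Our dependence on $\theta$ is worse than theirs, $\theta^{-2}$ in place of $\theta^{-1/2}$. The ratio $1/2$ is optimal for small-memory streaming even without privacy \cite{FNSZ}. Offline, the same method gives ratio $1-1/e-\theta$ under any matroid constraint (Corollary~\ref{cor:offline}).

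The algorithm of \cite{CNN} has one property that ours lacks. Its privacy proof covers all of its candidate solutions, and hence its \emph{trace}: the sequence of sets retained after each arrival. This matters when retaining an element is a public act, such as reserving a site. Our last result shows that this property cannot be kept when the scale is unknown. For a positive integer $r$, call an algorithm \emph{$(c,r)$-accurate} if
\[
\Ex f_A(S)\ge c\Big(f_A(T)-rk\max_{p\in A}f_p(T)\Big)\quad\text{for all $A$ and all $|T|\le k$.}
\]
By \eqref{eq:additive}, Algorithm~\ref{alg:main} is $(c,r)$-accurate with $c=(1-\eta)(1/2-\theta)$.

\begin{restatable}{theorem}{ThmLB}\label{thm:lb}
Fix $c\in(0,1]$ and let $\eps\in(0,1]$. Consider a $(c,r)$-accurate one-pass algorithm that retains at most $M$ elements, where $M\ge k$ and $n/M$ exceeds a constant depending on $c$.
\begin{enumerate}
\item If its output is $\eps$-DP, then $r=\Omega(\log(n/k)/\eps)$.
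\item If its trace is $\eps$-DP, then $r=\Omega(n/(M\eps))$.
\item If its trace is $(\eps,\delta)$-DP, then $r+\log n=\Omega\big(\min\{\sqrt{n/M}/\eps,\ 1/\delta\}\big)$.
\end{enumerate}
\end{restatable}

The first item is essentially the bound of \cite{GLMRT}. It shows that $r$ in Theorem~\ref{thm:main} is optimal for constant $\theta,\eta$ and $k\le n^{0.99}$. We do not know whether the other two items are tight.

Theorem~\ref{thm:one} is proved in Section~\ref{sec:one}, Theorem~\ref{thm:main} in Section~\ref{sec:main}, and Theorem~\ref{thm:lb} in Section~\ref{sec:lb}. We report no experiments.

\subsection{Related work}

The work \cite{GLMRT} began the study of private submodular maximization, for decomposable objectives with summands in $[0,1]$. The work \cite{MBKK} treated general objectives of bounded sensitivity. Later results on matroids \cite{CNZ}, knapsacks \cite{ZM} and continual observation \cite{CHU} also assume a known sensitivity bound.

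The work \cite{CNN} is the closest to ours. It privatizes the threshold algorithm of \cite{BMKK}, runs one copy for each guess of the optimum in a known interval, and bounds the privacy loss of a copy by letting one agent's marginal gains telescope.

The work \cite{GKKMS} obtained pure privacy and optimal additive error offline, again for summands in $[0,1]$. It showed that threshold tests with exponential noise are private in one direction, and that subsampling the agents supplies the other direction. We use both ideas.

The work \cite{FDY} estimates monotone statistics with an error governed by the deletion of a few records, and \cite{LRSS} extends this to arbitrary statistics. Our benchmark is of the same kind. These papers release a value, so their number of deletions grows with the range of the statistic, as \cite{LRSS} proves it must.

The works \cite{LT,CLNSS} select the best of many private runs at about the privacy cost of one. This can tune a clipping level over a finite list, at a cost that grows with the list. We use the selection rule of \cite{CLNSS}, together with the propose-test-release idea of \cite{DL} and the folklore device of removing a tiny $\delta$ by occasionally giving a random answer.

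The work \cite{JRSS} proves polynomial lower bounds under continual observation by embedding many independent problems in one stream. Our lower bounds share this plan, although our private data never changes. The third item of Theorem~\ref{thm:lb} uses the fingerprinting method \cite{BUV,SU}.

\section{Preliminaries}

We begin with two comments on the model.

\begin{remark}
Access to the individual $f_p$ is necessary. An oracle for $f_A$ alone, as in \cite{CNN}, cannot distinguish $A$ from a data set in which one agent has utility $f_A$ and the rest have utility $0$. The output distributions of an $\eps$-DP algorithm on any two data sets of equal size would then be within a factor $e^{2\eps}$.
\end{remark}

\begin{remark}
We assume exact real arithmetic, including logarithms and rounding, and exact sampling. As in \cite{CNN}, space is measured in retained elements. Between arrivals, each parallel trial of our algorithm also stores $O(1)$ numbers and one bit per agent.
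\end{remark}

We use basic adaptive composition and group privacy \cite{DR}, and the following standard tail bounds.

\begin{lemma}[Chernoff bounds]\label{lem:chernoff}
Let $X$ be a sum of independent $[0,1]$-valued variables with $\Ex X=\mu$. Then:
\begin{enumerate}
\item[(a)] $\Pr[X\le(1-\zeta)\mu]\le e^{-\zeta^2\mu/2}$ for $\zeta\in(0,1)$;
\item[(b)] $\Pr[X\ge t]\le2^{-t}$ for $t\ge6\mu$;
\item[(c)] $\Pr[X\ge\mu+t]\le e^{-t^2/(2\mu+2t)}$ for $t>0$.
\end{enumerate}
\end{lemma}

\subsection{Trimming and clipping}

For a scale $\lambda>0$, define the clipped objective
\[
g_A^\lambda(S)=\sum_{p\in A}\min\{1,f_p(S)/\lambda\}.
\]
Each summand is monotone submodular, lies in $[0,1]$, and is non-increasing in $\lambda$.

\begin{lemma}\label{lem:clip}
We have $\lambda g_A^\lambda(S)=\min_{j\ge0}\{f_A^{(j)}(S)+j\lambda\}$. In particular $f_A^{(j)}(S)\ge\lambda(g_A^\lambda(S)-j)$ for all $j\ge0$. Moreover, $f_A^{(j)}(S)\le\lambda g_A^\lambda(S)$ whenever $j\ge g_A^\lambda(S)$.
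\end{lemma}

\begin{proof}
In $\lambda g_A^\lambda(S)=\sum_p\min\{\lambda,f_p(S)\}$, bound the $j$ largest terms by $\lambda$ and the others by $f_p(S)$. Equality holds when $j$ is the number $j_0$ of agents with $f_p(S)\ge\lambda$. The last claim follows because $j_0\le g_A^\lambda(S)$.
\end{proof}

\subsection{Thresholding with one-sided privacy}

Fix $s$ and $\tau$ with $n2^{-s}\le1/4$ and $\tau\ge3s$, and put
\[
a(y)=\min\{1,\,2^{\max\{y,s\}-\tau}\}.
\]
The \emph{sieve} with budget $b$ on a function $g$ starts with $S=\emptyset$. While $|S|<b$, it adds each arriving element $e$ with probability $a(g(e|S))$. This is the algorithm of \cite{BMKK} with the test of \cite{GKKMS}, and the next lemma follows their arguments. Our only change is that $a$ is constant on $[0,s]$, which will let us change the scale in the middle of the stream.

\begin{lemma}\label{lem:sieve}
Let $g$ be monotone submodular and let $\alpha=1/2$.
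\begin{enumerate}
\item[(a)] Adding a $[0,1]$-valued monotone submodular function to $g$ multiplies the probability of each output of the sieve by at most $2$.
\item[(b)] If $g(T)\ge b\tau/\alpha$ for some $T$ with $|T|\le b$, then with probability at least $3/4$ the output satisfies $g(S)\ge b(\tau-s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $g'$ be the added function. An output $S$ determines every decision in the run. We have $a(y)\le a(y+y')\le2^{y'}a(y)$ for $y'\ge0$. So no rejection becomes more likely, and an acceptance becomes more likely by a factor of at most $2^{y'}$, where $y'$ is its marginal gain under $g'$. These gains sum to $g'(S)\le1$.

(b) With probability at least $1-n2^{-s}$, no element with marginal gain below $\tau-s$ is accepted. On this event $|S|=b$ implies the claim. If $|S|<b$, every rejected element had gain below $\tau$, so submodularity gives $g(S)\ge g(T)-b\tau\ge b\tau$.
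\end{proof}

\section{Private streaming with noisy trimming}\label{sec:one}

This section proves Theorem~\ref{thm:one}. No fixed amount of noise added to a utility can hide an agent of unbounded size. We add the noise to the number of trimmed agents instead.

\ThmOne*

\begin{algorithm}[ht]
\caption{Selection by noisy trimming}\label{alg:trim}
\begin{algorithmic}
\Require Data set $A$, sets $C_1,\dots,C_d$, parameters $\eps,\eta$
\State Let $h=4\lceil\frac2\eps\ln\frac{d+1}\eta\rceil$
\State Draw independent integers $\xi_0,\dots,\xi_d$ with $\Pr[\xi_i=j]\propto e^{-\eps|j|/2}$
\State Let $j_i=h/2+\xi_0+\xi_i$ for $i=1,\dots,d$
\State \Return the first $C_i$ that maximizes the score $f_A^{(j_i)}(C_i)$
\end{algorithmic}
\end{algorithm}

\begin{proof}
It is enough to store $\xi_0$, the best set so far and its score. Each $\xi_i$ satisfies $\Pr[|\xi_i|>h/4]\le e^{-\eps h/8}\le\eta/(d+1)$. So with probability $1-\eta$ every $j_i$ lies in $[0,h]$. Then the winner's utility is at least its score, which is at least $f_A^{(h)}(C_i)$ for every $i$.

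For privacy we shift the noise, as in the analysis of the sparse vector technique \cite{DR}. If $A'$ is $A$ with one agent added, then for every set $C$ and every integer $j$,
\[
f_{A'}^{(j+1)}(C)\le f_A^{(j)}(C)\le f_{A'}^{(j)}(C).
\]
Suppose index $i$ wins on $A$. On $A'$, increase $\xi_0$ by one and decrease $\xi_i$ by one. Then $j_i$ is unchanged and every other trimming level rises by one. The score of $i$ does not fall and no other score rises, so $i$ wins on $A'$.

Suppose instead that $i$ wins on $A'$. On $A$, decrease $\xi_i$ by one. Again the score of $i$ does not fall and no other score rises. Both shifts are injective and change the probability of a noise vector by a factor of at most $e^\eps$.
\end{proof}

\section{Private streaming with a hidden scale}\label{sec:main}

This section proves Theorem~\ref{thm:main}. The starting point is that the clipping level and the guess for the optimum can be the same parameter. If the sieve runs on $g^\lambda$ with a fixed threshold $\tau$ and reaches value about $b\tau$, it certifies utility about $\lambda b\tau$. We therefore want the largest scale at which it succeeds. There are infinitely many scales, and we cannot try them all.

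Each trial of our algorithm uses just one: the largest point $\lambda$ of a coarse grid at which some single element has clipped value $s$. This choice is not private, since one new agent can raise $\lambda$ by any amount. But if she does raise it, then every element is weak at the new scale, and no set of $b$ elements comes close to the value $b\tau$. A final test then suppresses the trial, except with a probability smaller than that of guessing its output at random. This is what makes pure privacy possible.

The chosen scale may also overshoot the one we want. The grid is so coarse that this only happens when a single element is already a good solution, and then Theorem~\ref{thm:one} finds one.

We use the following parameters, none of which depends on the data:
\begin{gather*}
\zeta=\frac\theta3,\qquad L=\Big\lceil\log_{1+\zeta}\frac{24k}{\zeta^2}\Big\rceil,\qquad K=(1+\zeta)^L,\qquad
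\mathcal B=\{\min\{2^i,k\}:i\ge0\},\qquad \gamma=\Big\lceil\log_2\frac5\eta\Big\rceil,\\
N=4\gamma L|\mathcal B|,\qquad s=\Big\lceil12\ln\frac{20nN}\eta\Big\rceil,\qquad
\tau=\frac{2s}{\zeta^2},\qquad q=\frac\eps{6(\gamma+4)},\qquad r=\Big\lceil\frac{5\tau}q\Big\rceil.
\end{gather*}
The grids $\Lambda_u=\{(1+\zeta)^uK^j:j\in\mathbb Z\}$, for $0\le u<L$, partition the integer powers of $1+\zeta$. Let $h$ be the value in Theorem~\ref{thm:one} for $n+1$ sets and parameters $\eps/2$, $\eta/5$. Then
\begin{equation}\label{eq:params}
2^{-s}\le\frac\eta{20nN}\qquad\text{and}\qquad h\le\frac{20}\eps\ln\frac{15n}\eta\le\frac s{12q}.
\end{equation}

\begin{algorithm}[ht]
\caption{A trial with budget $b$ and grid $\Lambda_u$}\label{alg:trial}
\begin{algorithmic}
\State Form $B\subseteq A$ by keeping each agent independently with probability $q$
\State $\lambda\gets0$, \ $S\gets\emptyset$, \ $Z\gets\emptyset$
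\For{$e\in V$}
  \State Let $\lambda_e$ be the largest $\lambda'\in\Lambda_u$ with $g_B^{\lambda'}(\{e\})\ge s$, or $0$ if there is none
  \State \textbf{if} $\lambda_e>\lambda$ \textbf{then} $\lambda\gets\lambda_e$ and $S\gets Z$
  \State Draw $\omega_e$ uniformly from $[0,1]$
  \State \textbf{if} $\lambda>0$, $|S|<b$ and $\omega_e\le a(g_B^\lambda(e|S))$ \textbf{then} add $e$ to $S$
  \State \textbf{if} $|Z|<b$ and $\omega_e\le a(0)$ \textbf{then} add $e$ to $Z$
\EndFor
\State \textbf{if} $\lambda>0$ \textbf{then} report $(\lambda,S)$ with probability $\frac12\min\{1,2^{g_B^\lambda(S)-b(\tau-s)}\}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Private streaming submodular maximization with unbounded utilities}\label{alg:main}
\begin{algorithmic}[1]
\State Create $4\gamma$ trials for each $b\in\mathcal B$ and $0\le u<L$, and number them $1,\dots,N$
\State Draw $\Gamma\in[0,1]$ with $\Pr[\Gamma\le z]=z^\gamma$, and activate each trial independently with probability $\Gamma$
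\State Run the active trials in parallel, with independent randomness
\State Rank the reports by $b\lambda$, breaking ties by trial number; let $W_0$ be the set in the highest report, or $\emptyset$ if there is no report
\State Draw $J$ with $\Pr[J=j]=2^{-j-1}$ for $j\ge0$, and let $U$ be a uniformly random set of $\min\{J,k\}$ elements
\State Let $W=U$ with probability $\eta/5$, and $W=W_0$ otherwise
\State \Return the output of Algorithm~\ref{alg:trim} on the $n$ singletons followed by $W$, with parameters $\eps/2$, $\eta/5$
\end{algorithmic}
\end{algorithm}

A trial learns its final scale $\lambda(B)=\max_e\lambda_e$ only during the stream. The set $Z$ lets it behave exactly as if it had known this scale from the start.

\begin{lemma}\label{lem:exact}
Fix $B$ with $\lambda(B)>0$. The final set $S$ in Algorithm~\ref{alg:trial} is distributed as the output of the sieve on $g_B^{\lambda(B)}$ over the whole stream.
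\end{lemma}

\begin{proof}
Run that sieve with the same variables $\omega_e$, and let $e$ be the element at which $\lambda$ last increases. Every earlier element $e'$ has $g_B^{\lambda(B)}(\{e'\})<s$, so its marginal gain is below $s$ and its acceptance probability is $a(0)$. Hence the sieve holds exactly $Z$ when $e$ arrives. From then on the two procedures coincide.
\end{proof}

The main step of the privacy analysis is the next lemma, whose proof is at the end of the section.

\begin{lemma}\label{lem:key}
The set $W$ in Algorithm~\ref{alg:main} is $\eps/2$-DP.
\end{lemma}

\ThmMain*

\begin{proof}
Privacy follows by composing Lemma~\ref{lem:key} with Theorem~\ref{thm:one}. One pass suffices, because the positions of $U$ can be drawn in advance and the singletons can be scored on arrival. A trial retains at most $2b$ elements and $\sum_{b\in\mathcal B}b\le3k$, so the total is $O(\gamma Lk)$. By Lemma~\ref{lem:clip}, $\lambda_e$ is obtained by rounding $\min_{0\le j<s}f_B^{(j)}(\{e\})/(s-j)$ down to the grid. The running time is therefore polynomial.

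We turn to utility. Let $T$ attain $\Phi=\max_{|T|\le k}f_A^{(r|T|)}(T)$, and assume $\Phi>0$. Choose $b\in\mathcal B$ with $|T|\le b\le2|T|$. With $\alpha$ as in Lemma~\ref{lem:sieve}, put
\[
D=\frac{b\tau}{\alpha(1-\zeta)q}\le r|T|.
\]
More than $r|T|$ agents value $T$ positively, so $g_A^\lambda(T)\ge D$ for small $\lambda$. Also $g_A^\lambda(T)\to0$ as $\lambda\to\infty$. Let $\lambda^*$ be the largest integer power of $1+\zeta$ with $g_A^{\lambda^*}(T)\ge D$. The last claim of Lemma~\ref{lem:clip}, at scale $(1+\zeta)\lambda^*$, gives $\Phi\le(1+\zeta)\lambda^*D$. Hence
\begin{equation}\label{eq:G}
G:=\frac{(1-3\zeta)\lambda^*b\tau}q\ \ge\ \frac{\alpha(1-3\zeta)(1-\zeta)}{1+\zeta}\,\Phi\ \ge\ \alpha(1-5\zeta)\Phi,
\end{equation}
and this is at least $(1/2-\theta)\Phi$. By Theorem~\ref{thm:one}, it suffices to show that with probability $1-4\eta/5$ some candidate $C$ in the last line has $f_A^{(h)}(C)\ge G$.

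\emph{Case 1: some element $e$ has $g_A^{K\lambda^*}(\{e\})\ge s/(6q)$.} By Lemma~\ref{lem:clip}, \eqref{eq:params} and $K\ge24k/\zeta^2$,
\[
f_A^{(h)}(\{e\})\ge K\lambda^*\frac s{12q}\ge\frac{\lambda^*k\tau}q\ge G.
\]

\emph{Case 2: there is no such element.} We first show that some trial with budget $b$ is likely to report at scale $\lambda^*$. Consider an active trial with budget $b$ whose grid contains $\lambda^*$. By Lemma~\ref{lem:chernoff}(b), with probability at least $1-n2^{-s}$ every $e$ has $g_B^{K\lambda^*}(\{e\})<s$. By Lemma~\ref{lem:chernoff}(a) and $qD\ge\tau$, with probability at least $1-e^{-s}$,
\[
g_B^{\lambda^*}(T)\ge(1-\zeta)qD=b\tau/\alpha.
\]
In that case some $e\in T$ has $g_B^{\lambda^*}(\{e\})\ge s$, by subadditivity. When both events hold, $\lambda(B)=\lambda^*$. By Lemmas~\ref{lem:exact} and~\ref{lem:sieve}(b), the trial therefore reports at scale $\lambda^*$ with probability at least
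\[
(1-(n+1)2^{-s})\cdot\tfrac34\cdot\tfrac12\ge\tfrac13.
\]
There are $4\gamma$ trials with this budget and grid. The probability that none is active and reports at scale $\lambda^*$ is at most $\Pr[\Gamma<1/2]+(5/6)^{4\gamma}\le2\eta/5$.

Next we show that any report ranked at least as high is good. Consider a trial with budget $b'$, and put $\lambda^\circ=\lambda^*b/b'$. Call a set $S$ with $|S|\le b'$ \emph{poor} if $q\,g_A^{\lambda^\circ}(S)<(1-2\zeta)b'\tau$. For each poor set, Lemma~\ref{lem:chernoff}(c) with $t=\zeta b'\tau$ gives
\[
\Pr[g_B^{\lambda^\circ}(S)\ge(1-\zeta)b'\tau]\le e^{-\zeta^2b'\tau/2}=e^{-b's}.
\]
There are at most $n^{b'}$ non-empty poor sets. So except with probability $n2^{-s}$, all poor $S$ and all $\lambda\ge\lambda^\circ$ satisfy
\[
g_B^\lambda(S)<(1-\zeta)b'\tau\le b'(\tau-s)-s,
\]
and such a pair passes the final test with probability at most $2^{-s}$. Thus, except with probability $N(n+1)2^{-s}\le\eta/5$, no trial reports a poor set at a scale $\lambda\ge\lambda^\circ$.

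Finally, $W=W_0$ except with probability $\eta/5$. If none of these failures occurs, the highest report has $b'\lambda\ge b\lambda^*$, so its set $W$ is not poor. By Lemma~\ref{lem:clip} and $h\le\zeta\tau/q$,
\[
f_A^{(h)}(W)\ge\lambda^\circ\Big(\frac{(1-2\zeta)b'\tau}q-h\Big)\ge\frac{(1-3\zeta)\lambda^\circ b'\tau}q=G.\qedhere
\]
\end{proof}

The analysis, including the proof of Lemma~\ref{lem:key} below, uses the sieve's guarantees only through Lemma~\ref{lem:sieve}. This has an offline consequence.

\begin{corollary}\label{cor:offline}
For any matroid of rank $k$ on $V$, there is a polynomial-time $\eps$-DP offline algorithm that outputs an independent set $S$ such that, with probability at least $1-\eta$,
\[
f_A(S)\ge(1-1/e-\theta)\max_{T\text{ independent}}f_A^{(r|T|)}(T),
\]
where $r$ is of the same order as in Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Theorem 1.3 of \cite{GKKMS} gives a polynomial-time $(\ln2)$-DP algorithm for $[0,1]$-valued summands and a matroid of rank $b$. With probability $3/4$ it has ratio $1-1/e-\zeta$ and additive error $O(b\log(n/\zeta)/\zeta)$. Since $N\ge1/\zeta$, this error is $O(\zeta b\tau)$. So on the matroid truncated to rank $b$, that algorithm satisfies both parts of Lemma~\ref{lem:sieve} for independent $T$, with $\alpha=1-1/e-O(\zeta)$.

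Delete all loops, so that singletons are feasible. Let each trial compute $\lambda(B)$ and run this algorithm on $g_B^{\lambda(B)}$ in place of the sieve. Replace $U$ by $\emptyset$ when it is dependent, which lowers the probability of no independent set. Take $\zeta$ to be a small enough constant multiple of $\theta$ that $\alpha\ge1/2$ and $\alpha(1-5\zeta)\ge1-1/e-\theta$. The claim follows from \eqref{eq:G} as before.
\end{proof}

To prove Lemma~\ref{lem:key} we first analyze a single trial. Let $\mu_A(y)$ be the probability that a given active trial reports $y=(\lambda,S)$ on $A$. Put $\rho=1+3q$, and note that $1-q\ge1/\rho$.

\begin{lemma}\label{lem:trial}
Let $A'$ be $A$ with an agent $x$ added. For a trial with budget $b$ there is a function $\kappa\ge0$, supported on reports with $|S|\le b$, such that $\sum_y\kappa(y)\le2^{-bs}$ and
\[
\mu_A(y)/\rho\ \le\ \mu_{A'}(y)\ \le\ \rho\,\mu_A(y)+q\,\kappa(y)\qquad\text{for all }y.
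\]
\end{lemma}

\begin{proof}
Let $\pi_B(y)$ be the probability of reporting $y$ given the sample $B$. Fix $B\subseteq A$ and let $B'$ be $B$ with $x$ added. Then $\lambda(B')\ge\lambda(B)$.

Suppose $\lambda(B')=\lambda(B)$. If both are $0$, there is no report. Otherwise, by Lemmas~\ref{lem:exact} and~\ref{lem:sieve}(a), adding $x$ at most doubles the probability of each final set. It also at most doubles the probability of passing the final test. Hence $\pi_{B'}\le4\pi_B$, and we set $\kappa_B=0$.

Suppose $\lambda:=\lambda(B')>\lambda(B)$. Then $g_B^\lambda(\{e\})<s$ for every $e$, so every set of at most $b$ elements has $g_{B'}^\lambda(S)\le bs+1$. The total probability of a report on $B'$ is at most
\[
\tfrac12\cdot2^{bs+1-b(\tau-s)}\le2^{-bs},
\]
and we set $\kappa_B=\pi_{B'}$.

In both cases $0\le\pi_{B'}\le4\pi_B+\kappa_B$. Now $\mu_{A'}=(1-q)\mu_A+q\Ex_B\pi_{B'}$, so the lemma holds with $\kappa=\Ex_B\kappa_B$.
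\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $A'$ be $A$ with one agent added. We follow the change of variables in \cite{CLNSS}, keeping track of where the error term falls.

Fix a trial $i$ and a possible report $y$ of that trial. For $i'\ne i$, let $v_{i'}\le1/2$ be the probability on $A$ that trial $i'$, if active, makes a report ranked above $y$. Define $v'_{i'}$ in the same way on $A'$. The probability that trial $i$ wins with report $y$ on $A$ is
\[
P_A(i,y)=\mu_A(y)\,I(v),\qquad\text{where}\quad I(v)=\int_0^1\gamma z^{\gamma}\prod_{i'\ne i}(1-zv_{i'})\,dz\le1.
\]
The function $I$ is non-increasing in each coordinate. Substituting $z=\rho z'$ shows that $I(v/\rho)\le\rho^{\gamma+1}I(v)$ for every vector $v$ with entries in $[0,1]$.

Lemma~\ref{lem:trial} gives $v'\ge v/\rho$, so $I(v')\le\rho^{\gamma+1}I(v)$. Therefore
\begin{equation}\label{eq:up}
P_{A'}(i,y)\le\rho^{\gamma+2}P_A(i,y)+q\,\kappa_i(y),
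\end{equation}
where $\kappa_i$ is the error term of trial $i$.

For the other direction, let $\tilde v=\min\{v',\rho v\}$ coordinatewise. Then $v\ge\tilde v/\rho$, so $I(v)\le\rho^{\gamma+1}I(\tilde v)$. Lemma~\ref{lem:trial} gives $v'_{i'}\le\tilde v_{i'}+q2^{-s}$. As $\tilde v_{i'}\le1/2$, this implies
\[
1-zv'_{i'}\ge(1-2q2^{-s})(1-z\tilde v_{i'}).
\]
Since $2N2^{-s}\le1$, we get $I(v')\ge(1-q)I(\tilde v)\ge I(\tilde v)/\rho$. Together with $\mu_A\le\rho\mu_{A'}$, this yields
\begin{equation}\label{eq:down}
P_A(i,y)\le\rho^{\gamma+3}P_{A'}(i,y).
\end{equation}
The probability that no trial reports is an integral of the same form, with $z^{\gamma-1}$ in place of $z^\gamma$ and a product over all trials. It obeys \eqref{eq:up} and \eqref{eq:down} with no error term.

Now fix $S$ with $|S|\le k$, and let $j=\max\{1,|S|\}$. Only trials with budget at least $j$ can report $S$. By \eqref{eq:params},
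\[
\sum_{i,\lambda}\kappa_i(\lambda,S)\le N2^{-js}\le\frac\eta5(4n)^{-j}\le\frac\eta5\Pr[U=S]\le\Pr\nolimits_A[W=S].
\]
Sum \eqref{eq:up} and \eqref{eq:down} over the outcomes with $W_0=S$, and mix with $U$, whose law does not depend on the data. We obtain
\[
\Pr\nolimits_{A'}[W=S]\le(\rho^{\gamma+2}+q)\Pr\nolimits_A[W=S],\qquad
\Pr\nolimits_A[W=S]\le\rho^{\gamma+3}\Pr\nolimits_{A'}[W=S].
\]
Both factors are at most $\rho^{\gamma+4}\le e^{3q(\gamma+4)}=e^{\eps/2}$.
\end{proof}

\section{Lower bounds}\label{sec:lb}

This section proves Theorem~\ref{thm:lb}. The idea is to let the scale grow along the stream. Each new block of elements then dominates everything before it, and the algorithm must solve a fresh selection problem on the same agents.

Split the first $Qk\ell$ elements into $Q$ consecutive blocks, and split each block into $k$ cells of $\ell$ elements. Any remaining elements are worthless. In cell $i$ of block $t$, choose a \emph{secret} element $\sigma_{t,i}$ uniformly and independently.

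The agents form $k$ groups of size $w$. An agent $p$ in group $i$ likes some elements in the $i$-th cells of the blocks, and no others. Let $X_{pe}\in\{0,1\}$ indicate that she likes $e$. Her utility is additive, and a liked element of block $t$ is worth $R^t$, where $R=64/c$.

Let $Y$ be the set of elements that are retained at the end of their own block. It is a function of the trace, and $|Y|\le MQ$. Let $H_t$ be the number of secrets of block $t$ in $Y$.

\begin{lemma}\label{lem:retain}
Fix the secrets and the data set. Let $x_t$ be the number of agents who like a secret of block $t$. Let $d_t$ be the largest number of agents who like any one non-secret element of that block. Every $(c,r)$-accurate algorithm satisfies
\[
w\Ex H_t\ge c(x_t-rk)-kd_t-ckw/64.
\]
\end{lemma}

\begin{proof}
Make all blocks after $t$ worthless. This does not affect the run up to the end of block $t$. The set $T$ of secrets of block $t$ has utility $R^tx_t$, and each agent values it at most $R^t$. So the output has expected utility at least $cR^t(x_t-rk)$.

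The output contains at most $H_t$ elements of $T$, each worth at most $wR^t$. It has at most $k$ other elements, each worth at most $d_tR^t+wR^{t-1}$. Divide by $R^t$.
\end{proof}

\ThmLB*

\begin{proof}
\emph{Pure privacy.} Let $w=2r$, and let each agent like exactly the secrets of her cells. Then $x_t=2rk$ and $d_t=0$, so Lemma~\ref{lem:retain} gives $\Ex H_t\ge ck/4$.

Suppose $Y$ is $\eps$-DP. Let $y_i$ be the number of elements of $Y$ in the cells of group $i$, and let $H^i$ be the number of secrets among them. If group $i$ is deleted from the data, $Y$ is independent of that group's secrets. For $z\ge1$ we then have $\Ex[z^{H^i}\mid Y]\le e^{zy_i/\ell}$. By group privacy, on the original data
\[
\Ex\exp(H^i\ln z-zy_i/\ell)\le e^{\eps w}.
\]
Apply Jensen's inequality and sum over $i$ to get $(ckQ/4)\ln z-zMQ/\ell\le2\eps rk$. With $z=ck\ell/(4M)$ this becomes
\begin{equation}\label{eq:packing}
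r\ge\frac{cQ}{8\eps}\Big(\ln\frac{ck\ell}{4M}-1\Big).
\end{equation}

For the first item, take $Q=1$ and $\ell=\lfloor n/k\rfloor$, and let $Y$ be the output. Lemma~\ref{lem:retain} and \eqref{eq:packing} hold with the same proofs and with $k$ in place of $M$. For the second item, take $\ell=\lceil64M/(ck)\rceil$ and $Q=\lfloor n/(k\ell)\rfloor=\Omega(n/M)$. Then $z\ge16$, so $r\ge cQ/(8\eps)$.

\emph{Approximate privacy.} Keep these last values of $\ell$ and $Q$. Put $\beta=c/64$ and $w=\max\{8r,\lceil(\ln n)/\beta\rceil\}$. Independently for each cell, draw a bias $P_{t,i}$ that equals $\beta$ with probability $1/2$ and is otherwise uniform on $(\beta,1)$. Each agent of group $i$ likes $\sigma_{t,i}$ with probability $P_{t,i}$ and each other element of the cell with probability $\beta$, all independently.

We have $\Ex x_t\ge kw/4$. Jensen's inequality gives
\[
\Ex d_t\le\ln\big(ne^{(e-1)\beta w}\big)\le3cw/64.
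\]
Averaging Lemma~\ref{lem:retain} over the instance therefore gives $\Ex H_t\ge ck/16$.

Fix a cell of group $i$ with secret $\sigma$ and bias $P$. Let $\psi(z)=\Pr[\sigma\in Y\mid P=z]$, which is a polynomial in $z$. Given $P=\beta$, the secret is independent of the data set. So $\psi(\beta)$ is at most $2/\ell$ times the expected number of elements of $Y$ in the cell. Summing over cells,
\begin{equation}\label{eq:gap}
\sum_{\text{cells}}\big(\Ex\psi(P)-\psi(\beta)\big)\ge\frac{ckQ}{16}-\frac{2MQ}\ell\ge\frac{ckQ}{32}.
\end{equation}
Differentiating the law of the bits $X_{p\sigma}$ gives
\[
\psi'(z)=\sum_{p\in\text{group }i}\Ex\Big[\mathbf 1_{\sigma\in Y}\frac{X_{p\sigma}-z}{z(1-z)}\ \Big|\ P=z\Big].
\]
Integration by parts then yields
\[
\Ex\psi(P)-\psi(\beta)=\frac1{2(1-\beta)}\int_\beta^1(1-z)\psi'(z)\,dz
=\sum_{p\in\text{group }i}\Ex\Big[\mathbf 1_{\sigma\in Y}\mathbf 1_{P>\beta}\frac{X_{p\sigma}-P}P\Big].
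\]
Let $F_p$ be the sum of the last bracketed quantity over the $Q$ cells of agent $p$. Then $|F_p|\le Q/\beta$, and \eqref{eq:gap} says that $\sum_p\Ex F_p\ge ckQ/32$.

Define $\tilde F_p$ in the same way, but with $Y$ taken from a run without $p$. Given the secrets, the biases and that run, the terms of $\tilde F_p$ are independent, with mean zero and variance at most $1/\beta$. So its positive and negative parts satisfy $\Ex\tilde F_p^+=\Ex\tilde F_p^-\le\frac12\sqrt{Q/\beta}$. Privacy of the trace, applied to each fixed instance, gives
\[
\Ex F_p^+\le e^\eps\Ex\tilde F_p^++\delta Q/\beta,\qquad
\Ex F_p^-\ge e^{-\eps}\Ex\tilde F_p^--\delta Q/\beta.
\]
Hence $\Ex F_p\le2\eps\sqrt{Q/\beta}+2\delta Q/\beta$. Summing over the $kw$ agents,
\[
w\big(2\eps\sqrt{Q/\beta}+2\delta Q/\beta\big)\ge cQ/32.
\]
Thus $w=\Omega(\min\{\sqrt Q/\eps,1/\delta\})$. Since $w=O(r+\log n)$, the third item follows.
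\end{proof}

\end{document}
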